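# An exact detection boundary for distribution-free post-imputation testing in a peptide module

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing peptide abundances are routinely imputed from other peptides, whose effects can then leak into null ones. We ask how much power imputation can supply under finite-sample familywise error control, when the null peptides are jointly independent of a balanced random label and the non-null peptides are unrestricted. Power is evaluated in a known module of $p$ peptides and $n$ samples, with $(\log p)^2=o(n)$. The peptides share one latent abundance, a smooth noise law, and a detection probability that is bounded away from zero and may depend on the missing value. We prove that the first-order detection boundary for an effect $\beta$ is $n\beta^2\mathcal J=2\log p$, where $\mathcal J$ is given by a variational formula. One closed randomization test, of exponential computational cost, attains this boundary in every such model. The quantity $\mathcal J$ equals the information of an oracle who observes the latent abundance if and only if a statistical curvature is at most one. For Gaussian noise and completely random missingness, this says that at most half of the entries are missing. Past that point, and for a Gaussian latent abundance, $\mathcal J$ is explicit and corresponds to a doubly robust pseudo-outcome with shrunken imputations.

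*Keywords:* proteomic data, post-imputation inference, closed testing, detection boundary, statistical curvature.

## 1. Introduction

A mass spectrometry experiment quantifies thousands of peptides, but many are recorded in only a minority of the samples. Peptides are strongly correlated, so a missing value can often be predicted from the rest of the sample. This borrowing has a known hazard. A null peptide imputed from differentially abundant donors may inherit their effect and be reported as a discovery (Agarwal, Wang and Zhang, 2020).

Moon, Du, Lei and Roeder (2024) address the hazard with doubly robust pseudo-outcomes. They prove asymptotic normality for each peptide and a variance reduction from using the others. Their theory needs values missing at random, missingness that is conditionally independent of the other peptides, and consistent nuisance estimates. In their applications they drop peptides with more than half of the values missing, while noting that this cutoff is disputed. It removes 85.6% of the peptides in their single-cell data.

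Randomization tests on the unimputed data need none of these conditions. They control the familywise error rate whenever the null peptides are jointly independent of the label (Westfall and Young, 1993). This raises two questions. How much of the benefit of imputation is compatible with such a guarantee? Does the answer change at some rate of missingness?

In this paper we answer both questions for a module of peptides that share a latent abundance, a smooth noise law and a detection curve bounded away from zero (Assumption 2.1). We find the detection boundary, including its constant, over all procedures with the guarantee. It is attained by a closed test that imputes each peptide from its *least favorable* panel of donors. The lower bound holds even if other columns of the data reveal the latent abundance without error.

A short calculation shows where the boundary comes from. An imputation-based statistic has noise from its target peptide, with standard deviation $\tau$, and noise from each donor, with standard deviation $\gamma$. Classical efficiency theory sees only $\tau$, because donor noise averages out. A distribution-free procedure does not know which donors can be trusted, and the worst of $p$ donors contribute $\gamma\sqrt{2\log p}$. The boundary turns out to depend on $\max(\tau,\gamma)$. For the doubly robust pseudo-outcome with Gaussian noise of variance $\sigma^2$ and constant observation rate $\delta$,
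$$
\tau^2=\frac{\sigma^2}{\delta},\qquad \gamma^2=\frac{1-\delta}{\delta}\cdot\frac{\sigma^2}{\delta}.
$$
These cross at $\delta=1/2$, and we show that no other valid procedure avoids the crossing.

**Other related works.** Efficiency theory for incomplete data goes back to Robins, Rotnitzky and Zhao (1994). Berrett (2024) and Xu et al. (2025) treat nonmonotone patterns for a fixed number of variables. Adjustment for latent factors is studied by Fan, Han and Gu (2012) and Du, Roeder and Wasserman (2024), and by Zhao et al. (2022) under parametric nonignorable missingness. Roquain and Verzelen (2022) and Ghosh and Chakrabarti (2026) study when an oracle can be matched in Gaussian multiple testing. These works obtain validity from a model or from known control features.

Our procedure uses the closure principle of Marcus, Peritz and Gabriel (1976); Goeman, Hemerik and Solari (2021) show its necessity for admissibility. The closest optimality result we know is that of Meinshausen, Maathuis and Bühlmann (2011), who compare the Westfall–Young method with the best threshold on given marginal p-values. Here the statistics are optimized as well, and may use all peptides. A transition at erasure probability one half also occurs in population recovery (Polyanskiy, Suresh and Wu, 2017), where it concerns estimation rates.

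Section 2 defines the guarantee and the relevant information. Section 3 gives the procedure and the main theorem. Section 4 treats completely random missingness, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2. Method

### 2.1. Background

The labels $A=(A_1,\dots,A_n)$ are uniform on $\{-1,1\}^n$. Peptide $j$ gives a column $O_j=(O_{ij})_{i\le n}$ with entries in $\mathbb O=\mathbb R\cup\{*\}$, where $*$ marks a missing value. A set $I$ of peptides is *null* if $O_I=(O_j)_{j\in I}$ is independent of $A$.

Fix an integer $k\ge1$. A procedure reports a collection $\mathcal R$ of $k$-element sets, each claimed to contain a non-null peptide. The main case is $k=1$, which is ordinary multiple testing. We consider two properties at level $\alpha$.

**(D) Distribution-free control.** For every joint law of the data with uniform labels, and every null set $I$,
$$\mathbb P(\text{some }G\in\mathcal R\text{ satisfies }G\subseteq I)\le\alpha.$$

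**(S) Stability under deletion.** The procedure can be run on any set $I$ of columns, giving $\mathcal R_I$. A set $G$ reported from the whole data is also reported from every $I\supseteq G$. Moreover, $\mathbb P(\mathcal R_I\ne\emptyset)\le\alpha$ when the columns in $I$ follow the model below with no effects.

Property (D) is the usual guarantee of randomization methods. Property (S) asks for validity only inside the model, but requires a discovery to survive the removal of other peptides. Our procedure has both properties, and our lower bound needs only one of them.

### 2.2. The information available after imputation

The following model is used to evaluate power.

**Assumption 2.1.**

(a) Abundances are $Y_{ij}=X_i+\beta_jA_i+\epsilon_{ij}$ for $i\le n$ and $j\le p$, with all $X_i,A_i,\epsilon_{ij}$ independent.

(b) Each $X_i$ has a positive, infinitely differentiable density $g$. Each $\epsilon_{ij}$ has a positive, infinitely differentiable density $\varphi$, and every derivative of $\log\varphi$ of order at least two is bounded.

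(c) Given these variables, entries are observed independently: $O_{ij}=Y_{ij}$ with probability $d(Y_{ij})$, and $O_{ij}=*$ otherwise. The function $d$ is measurable and $d\ge d_0>0$.

(d) The triple $(g,\varphi,d)$ is fixed, while $n,p\to\infty$ with $(\log p)^2/n\to0$.

Gaussian, logistic and Student noise satisfy (b). A nonconstant $d$ gives values missing not at random.

*Notation.* Let $Q_x$ be the law of an entry whose abundance is $x+\epsilon$, and $\mathbb E_x$ its expectation. Let $\mu$ be the measure $d(y)\,dy$ plus a unit mass at $*$; the point $*$ is omitted if $d=1$ almost everywhere. The $\mu$-density $q(o\mid x)$ of $Q_x$ equals $\varphi(o-x)$ for real $o$. Put
$$
\ell(o,x)=\partial_x\log q(o\mid x),\quad \mathcal I(x)=\mathbb E_x\ell(O,x)^2,\quad \bar{\mathcal I}=\mathbb E\,\mathcal I(X),\quad L=\sqrt{2\log p}.
$$
An oracle who observes $X$ faces a classical sparse detection problem, with boundary $n\beta^2\bar{\mathcal I}=2\log p$.

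For $o=(o_1,\dots,o_k)\in\mathbb O^k$ write
$$f(o,x)=g(x)\prod_{j\le k}q(o_j\mid x),\qquad s(o,x)=\sum_{j\le k}\ell(o_j,x).$$
In this section, expectations and the $L^2$ norm $\|\cdot\|$ refer to $f$.

Think of $\psi(o,x)$ as a pseudo-outcome formed from observed entries $o$ and an imputed value $x$. Let $\mathcal T$ consist of finite sums $\sum_b\theta_b(o)\chi_b(x)$, with $\theta_b$ bounded and measurable and $\chi_b\in C_c^\infty(\mathbb R)$. Define the target noise and donor noise by
$$
\tau(\psi)^2=\mathbb E\operatorname{Var}(\psi\mid X),\qquad 
\gamma(\psi)^2=\mathbb E\,\frac{\operatorname{Var}(\partial_x\psi\mid X)}{\mathcal I(X)}.
$$
The information available after imputation is
$$
\mathcal J_k=\sup\big\{(\mathbb E\psi s)^2:\ \psi\in\mathcal T,\ k\,\tau(\psi)^2\le1,\ \gamma(\psi)^2\le1\big\}.\tag{1}
$$

This quantity has a dual description through displacements of the latent abundance. Let $\mathcal V$ consist of the functions $\Delta=f^{-1}\sum_b\theta_b(o)\chi_b(x)$, where the sum is as above, each $\theta_b$ vanishes outside some $E_B=([-B,B]\cup\{*\})^k$, and $\int\theta_b\,d\mu^k=0$. Write $\mathcal D\Delta=\partial_x(\Delta f)/f$.

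**Theorem 2.2 (Duality and curvature).** *Under Assumption 2.1(a)–(c), $0<\mathcal J_k\le\bar{\mathcal I}$ and*
$$
\sqrt{\mathcal J_k}=\inf_{\Delta\in\mathcal V}\Phi(\Delta),\qquad 
\Phi(\Delta)=k^{-1/2}\|s-\mathcal D\Delta\|+\|\sqrt{\mathcal I}\,\Delta\|.\tag{2}
$$
*Furthermore, $\mathcal J_k=\bar{\mathcal I}$ if and only if*
$$
\kappa:=\frac1{\bar{\mathcal I}}\;\mathbb E\,\frac{\operatorname{Var}\{\partial_x\ell(O,X)\mid X\}}{\mathcal I(X)}\ \le\ k.\tag{3}
$$

The two terms of $\Phi$ are two ways to explain an effect away. Part of it can be attributed to a chance fluctuation in the target. The rest can be attributed to a latent abundance that differs from the one most donors suggest.

**Remark 2.3.** The number $\kappa$ measures the variability of the observed information $-\partial_x\ell$. For symmetric noise and constant $d$, it is the squared statistical curvature of Efron (1975). Curvature classically governs second-order efficiency. In Theorem 3.2 it decides whether there is a first-order loss.

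## 3. Multiple testing procedure for peptides

### 3.1. The input data and the algorithm

A *panel statistic* of size $m\ge0$ is a measurable function $z(a;O_G,O_K)$ of a label vector $a$, an ordered $k$-tuple $G$ of targets and an ordered $m$-tuple $K$ of donors. All indices are distinct. For example, it may train any imputer on $(O_G,O_K)$ and return a doubly robust contrast.

> **Algorithm 1. Closed testing with least favorable donors**
>
> *Input:* the data, a level $\alpha$, and panel statistics $z_1,z_2,\dots$ of sizes $m_1,m_2,\dots$
>
> 1. For each set $I$ of peptides and each $t$, let
> $$T_{I,t}(a)=\max_{G\subseteq I}\ \min_{K\subseteq I\setminus G}z_t(a;O_G,O_K),$$
> with $T_{I,t}=0$ if $|I|<k+m_t$.
> 2. Compute $\pi_{I,t}=2^{-n}\,\#\{a\in\{-1,1\}^n:T_{I,t}(a)\ge T_{I,t}(A)\}$.
> 3. Reject $I$ if $\pi_{I,t}\le2^{-t}\alpha$ for some $t$.
> 4. Report each $k$-set $G$ for which every $I\supseteq G$ is rejected.

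**Theorem 3.1 (Validity).** *For every $n$, $p$ and fixed list of panel statistics, Algorithm 1 satisfies (D) and (S).*

To adapt to an unknown model we use one particular list. A *rational step function* on $\mathbb O^{k+m}$ is a finite rational linear combination of indicators of boxes. Each side of a box is $\{*\}$ or an interval with rational or infinite endpoints. The *universal list* is a fixed enumeration of the statistics
$$
z(a;O_G,O_K)=n^{-1/2}\sum_{i=1}^na_iH(O_{iG},O_{iK}),\tag{4}
$$
over all $m\ge0$ and all rational step functions $H$.

### 3.2. The detection boundary

**Theorem 3.2 (Exact boundary).** *Suppose Assumption 2.1 holds, and fix $k\ge1$ and $\alpha,\varepsilon\in(0,1)$.*

*(a) Let $G$ be a $k$-set whose effects have a common sign and satisfy*
$$n\beta_j^2\,\mathcal J_k\ge(1+\varepsilon)\,2\log p,\qquad j\in G.$$
*Then Algorithm 1, run on the module with the universal list, reports $G$ with probability tending to one. The convergence is uniform over such $G$ and effects, and over the effects of all other peptides.*

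*(b) Let $S$ be a uniformly random $k$-set, with $\beta_j=\beta$ on $S$ and $\beta_j=0$ elsewhere. Suppose that*
$$n\beta^2\mathcal J_k\le(1-\varepsilon)\,2\log p.$$
*Then every procedure satisfying (D) or (S) has $\limsup\mathbb P(S\in\mathcal R)\le\alpha$. This holds even if the procedure knows $(g,\varphi,d,\beta)$ and the data contain additional columns of any kind.*

Part (a) needs no sparsity, no known null peptides and no knowledge of the detection curve. By Theorem 2.2, distribution-free control costs nothing to first order exactly when $\kappa\le k$.

**Remark 3.3.** The proof of (a) allows $\alpha=p^{-o(1)}$. A Bonferroni correction over $p^{o(1)}$ prespecified modules therefore leaves the boundary unchanged.

**Remark 3.4.** Part (b) also restricts procedures that return a list $R$ of peptides. If the probability of $k$ or more false discoveries (Lehmann and Romano, 2005) is controlled for all laws and null sets, then the $k$-subsets of $R$ satisfy (D). If the false discovery rate is controlled in the same sense, then reporting $R$ when $|R|=k$ satisfies (D). Below the boundary, $\mathbb P(S\subseteq R)$ in the first case and $\mathbb P(R=S)$ in the second are at most $\alpha+o(1)$.

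## 4. Under completely random missingness, oracle power needs half of the data

Suppose $d\equiv\delta$, and let $C$ indicate that an entry is observed. Let $\kappa_0$ be the squared coefficient of variation of $(\log\varphi)''(\epsilon)$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds with $d\equiv\delta$.*

*(a) We have $\mathcal J_k=\bar{\mathcal I}$ if and only if $\delta\ge(1+\kappa_0)/(k+1)$. In particular, $\mathcal J_1<\bar{\mathcal I}$ whenever $\delta<1/2$. For Gaussian noise, $\mathcal J_1=\bar{\mathcal I}$ if and only if $\delta\ge1/2$.*

*(b) If $\epsilon\sim N(0,\sigma^2)$ and $X\sim N(0,v)$, then*
$$
\frac1{\mathcal J_1}=\min_{0\le w\le1}\max\left\{\frac{\sigma^2}{\delta}+(1-w)^2v\,\frac{1-\delta}{\delta},\ \ w^2\sigma^2\,\frac{1-\delta}{\delta^2}\right\}.\tag{5}
$$

The two entries in (5) are $\tau^2$ and $\gamma^2$ for
$$\psi_w=wx+\frac C\delta\,(Y-wx).$$
At $w=1$ this is the pseudo-outcome of Moon et al. (2024) with the ideal imputation. It solves (5) when $\delta\ge1/2$. When $\delta<1/2$, the optimum has $0<w<1$ and equalizes the two noises. Imputation then still helps, but it should be discounted. Weighted predictions also appear in Angelopoulos, Duchi and Zrnic (2023), where they compensate for an inaccurate predictor. Here the discount is needed although the whole module determines $X$ almost exactly.

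As $v\to\infty$ with $\delta<1/2$, the required sample size divided by that of the oracle tends to $(1-\delta)/\delta$. Table 1 gives some intermediate values.

| $\delta$ | Oracle $1/\bar{\mathcal I}$ | Optimal $1/\mathcal J_1$ | Optimal $w$ | Doubly robust $v+\sigma^2/\delta$ | Complete cases $(v+\sigma^2)/\delta$ |
|---|---|---|---|---|---|
| 0.80 | 1.25 | 1.25 | 1 | 10.25 | 12.5 |
| 0.50 | 2 | 2 | 1 | 11 | 20 |
| 0.20 | 5 | 8.95 | 0.67 | 14 | 50 |
| 0.05 | 20 | 73.6 | 0.44 | 29 | 200 |

*Table 1.* The constant $V$ in the boundary $n\beta^2=2V\log p$, for $\sigma^2=1$ and $v=9$. The last two columns are the asymptotic variances that govern Bonferroni tests based on those estimators. The doubly robust Bonferroni test relies on its missingness assumptions, which allows it to beat $1/\mathcal J_1$ in the last row.

## 5. Discussion

Within a peptide module, the value of imputation under distribution-free control is measured by $\mathcal J_k$. Randomization validity can be combined with oracle power, including under nonignorable missingness, exactly when the curvature condition (3) holds. For Gaussian noise and completely random missingness, the fifty percent cutoff marks the point where this ceases for individual peptides. It is not a reason to discard the peptides beyond it. Discounted imputation remains useful there, and claims about sets of $k$ peptides keep the oracle boundary down to $\delta=1/(k+1)$.

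The results have three limitations. First, they give the leading constant for a known, homogeneous module. Unknown modules and general factor loadings are not covered. Second, Algorithm 1 establishes attainability and is not an efficient implementation. Each fixed model and margin $\varepsilon$ needs only finitely many statistics, but the closure takes exponential time.

Third, the lower bound under (D) uses the freedom that (D) gives to non-null peptides. In the least favorable law the null peptides follow Assumption 2.1 exactly. The others depend on the null peptides' data and are not independent across samples. A procedure that rules out such laws, and also gives up (S), is outside the scope of the bound.

## Appendix A. Proof

### A.1. Likelihood ratio expansions

Let $s_0=-\varphi'/\varphi$. Since $(\log\varphi)''$ is bounded,
$$\varphi(\epsilon-b)/\varphi(\epsilon)=\exp\{bs_0(\epsilon)+O(b^2)\}$$
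uniformly in $\epsilon$ and $b$. The left side has mean one, so $s_0(\epsilon)$ is sub-Gaussian. Hence every derivative of $\varphi$ is integrable, and $x\mapsto\mathbb E_x\theta(O)$ is smooth for bounded $\theta$.

We have $\ell=\mathbb E_x[s_0(\epsilon)\mid O]$ and $\partial_x\ell=\mathbb E_x[(\varphi''/\varphi)(\epsilon)\mid O]-\ell^2$. Both have moments of all orders, bounded uniformly in $x$. Also $d_0\mathbb Es_0^2\le\mathcal I(x)\le\mathbb Es_0^2$. Conditioning the preceding display on $O$ gives, as $b\to0$,
$$
\frac{q(O\mid x+b)}{q(O\mid x)}=1+b\,\ell(O,x)+O(b^2)\tag{6}
$$
in $L^t(Q_x)$ for every finite $t$, uniformly in $x$.

Suppose $U\ge0$ has mean one and $U=1+br+O(b^2)$ in every $L^t$, where $r$ has all moments. For fixed $\lambda>0$, the second-order Taylor remainder of $(1+u)^{1+\lambda}$ on $u\ge-1$ is $O(|u|^3+|u|^{3+\lambda})$. Therefore
$$
\mathbb EU^{1+\lambda}\le\exp\{\tfrac12\lambda(1+\lambda)b^2\,\mathbb Er^2+O(|b|^3)\}.\tag{7}
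$$

### A.2. Proof of Theorem 2.2

**Part 1: weak duality.** Let $\mathcal H=\{u\in L^2(f):\mathbb E[u\mid X]=0\}$. It contains $s$, as well as $\Delta$ and $\mathcal D\Delta$ for $\Delta\in\mathcal V$. Integration by parts in $x$ and the Cauchy–Schwarz inequality give
$$
\mathbb E\psi s=\mathbb E[\psi(s-\mathcal D\Delta)]-\mathbb E[\Delta\,\partial_x\psi]\le\max\{\sqrt k\,\tau(\psi),\gamma(\psi)\}\,\Phi(\Delta).\tag{8}
$$
Thus $\sqrt{\mathcal J_k}\le\inf\Phi\le\Phi(0)=\sqrt{\bar{\mathcal I}}$. Since $\mathcal T$ is dense in $L^2(f)$ and $s\ne0$, we have $\mathcal J_k>0$.

**Part 2: strong duality.** Give $\mathcal H\times\mathcal H$ the maximum of the two norms. The functional
$$
\Big(\sqrt k\,(\psi-\mathbb E[\psi\mid X]),\ \mathcal I^{-1/2}(\partial_x\psi-\mathbb E[\partial_x\psi\mid X])\Big)\mapsto\mathbb E\psi s,\qquad\psi\in\mathcal T,
$$
is well defined on a subspace and has norm $\sqrt{\mathcal J_k}$. The Hahn–Banach and Riesz theorems yield $r,\Delta\in\mathcal H$ such that
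$$
k^{-1/2}\|r\|+\|\sqrt{\mathcal I}\Delta\|=\sqrt{\mathcal J_k},\qquad \mathbb E\psi s=\mathbb E\psi r-\mathbb E[\Delta\,\partial_x\psi]\quad(\psi\in\mathcal T).
$$
The second identity says that $\mathcal D\Delta=s-r\in\mathcal H$ in the weak sense. It remains to approximate $\Delta$ by elements of $\mathcal V$ in the norm $\|\Delta\|+\|\mathcal D\Delta\|$.

First multiply $\Delta$ by $\chi(x/M)$, where $\chi$ is smooth, supported in $[-1,1]$ and equal to one near zero. The extra term in $\mathcal D\Delta$ has norm $O(\|\Delta\|/M)$. So we may assume that $\Delta$ vanishes for $|x|>M$.

Next put $F=\Delta f$ and
$$F_B=F1_{E_B}-\frac{1_{E_1}}{\mu^k(E_1)}\int_{E_B}F\,d\mu^k.$$
The integral equals $g\,\mathbb E[\Delta1_{E_B}\mid X=x]$, and its weak derivative is $g\,\mathbb E[1_{E_B}\mathcal D\Delta\mid X=x]$. Both tend to zero in $L^2[-M,M]$ as $B\to\infty$, because $\Delta$ and $\mathcal D\Delta$ lie in $\mathcal H$. The density $f$ is bounded above and below on each $E_B\times[-M-1,M+1]$. Hence $F_B/f\to\Delta$ in the required norm.

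Finally, $F_B$ is a compactly supported $H^1$ function of $x$ with values in the zero-integral subspace of $L^2(E_B)$. Expand it in an orthonormal basis of bounded functions, keep finitely many terms, and mollify their coefficients. Dividing by $f$ gives the desired elements of $\mathcal V$, which proves (2). The same steps without derivatives show that $\mathcal V$ is dense in $\mathcal H$.

**Part 3: the curvature criterion.** The function $\Phi$ is convex on the vector space $\mathcal V$. It is minimized at zero exactly when all its directional derivatives there are nonnegative. Since $\|s\|^2=k\bar{\mathcal I}$, integration by parts shows that the derivative in direction $\Delta$ is
$$
\frac{\mathbb E[\Delta\,\partial_xs]}{k\sqrt{\bar{\mathcal I}}}+\|\sqrt{\mathcal I}\Delta\|.
$$
By density, the supremum of $-\mathbb E[\Delta\,\partial_xs]/\|\sqrt{\mathcal I}\Delta\|$ is
$$\big\{\mathbb E[\operatorname{Var}(\partial_xs\mid X)/\mathcal I(X)]\big\}^{1/2}=\sqrt{k\kappa\bar{\mathcal I}}.$$
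All the derivatives are therefore nonnegative if and only if $\kappa\le k$. ∎

### A.3. Proof of Theorem 3.1

If $I$ is null, then $A$ is uniform given $O_I$. Hence $\mathbb P(\pi_{I,t}\le u)\le u$, and $I$ is rejected with probability at most $\sum_t2^{-t}\alpha\le\alpha$. Reporting any $G\subseteq I$ requires rejecting $I$. This proves (D) and the level condition in (S). Deleting columns leaves the remaining local tests unchanged and only removes requirements from step 4, which proves the rest of (S). ∎

### A.4. Proof of Theorem 3.2(a)

Besides the Hoeffding and Bernstein inequalities, we use two standard results.

* *Convex concentration* (Talagrand, 1995). If $F$ is convex and $\lambda$-Lipschitz on $\mathbb R^n$ and $a$ is uniform on $\{-1,1\}^n$, then $\mathbb P(|F(a)-\mathbb EF(a)|>u)\le C_0e^{-u^2/(C_0\lambda^2)}$ for a universal $C_0$.
* *Sudakov–Fernique inequality.* If centered Gaussian vectors satisfy $\mathbb E(Z_l-Z_{l'})^2\ge\mathbb E(Z'_l-Z'_{l'})^2$ for all $l,l'$, then $\mathbb E\max Z_l\ge\mathbb E\max Z_l'$.

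For $u\in\mathbb R^n$ write $Z(a,u)=n^{-1/2}\sum_ia_iu_i$. Let $\langle u,u'\rangle_n=n^{-1}\sum_iu_iu'_i$, with norm $\|\cdot\|_n$. Let $\mathbb E_0$ denote expectation when all effects are zero. The universal list is closed under negation, so we may take the effects in $G$ to be positive.

We will show that, with probability tending to one, every $I\supseteq G$ has $\pi_{I,t}\le p^{-c}$ for some $t$ in a fixed finite set, where $c>0$ is fixed. This proves the claim and Remark 3.3. All bounds are uniform in $G$ and the effects.

**Part 1: strong effects and small sets.** For an interval $D$ let $F_D(b)=\int_Dd(y)(g*\varphi)(y-b)\,dy$. Then
$$\mathbb E[A_i1_D(O_{ij})]=\tfrac12\{F_D(\beta_j)-F_D(-\beta_j)\}.$$
The density $g*\varphi$ is neither constant nor periodic, and $d\ge d_0$. So some rational interval has $F_D'(0)\ne0$, and for each $b\ne0$ some rational interval has $F_D(b)\ne F_D(-b)$. For large $|b|$, the interval $(0,\infty)$ gives a difference of at least $d_0/2$ in absolute value. By compactness there are $c_1>0$ and finitely many functions $u=\pm1_D$ such that
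$$\max_u\mathbb E[A_iu(O_{ij})]\ge c_1\min(|\beta_j|,1)\quad\text{for every value of }\beta_j.$$

Applied to the first target, each $u$ defines a statistic in the universal list with $m=0$. Its reference distribution satisfies $\mathbb P_a(T_I(a)\ge x)\le|I|e^{-x^2/2}$ for $x>0$. With probability tending to one, all the observed statistics $Z(A,u(O_j))$ are within $2L$ of their means.

Call $j$ *weak* if $\sqrt n|\beta_j|\le4L/c_1$. On this event, every $I\supseteq G$ containing a peptide that is not weak has a p-value at most $p^{-3}$. Also, by Chebyshev's inequality, one of the statistics for a given $j\in G$ exceeds a fixed positive multiple of $L$ with probability tending to one. This handles all $I\supseteq G$ of size below any fixed bound.

It remains to treat sets $I\supseteq G$ of weak peptides with $|I|\ge k+m$, for a fixed $m$ to be chosen.

**Part 2: construction of the statistic.** By (1), choose $\psi_0\in\mathcal T$ with $\mathbb E\psi_0s=1$ and
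$$\max\{k\tau(\psi_0)^2,\gamma(\psi_0)^2\}<(1+\varepsilon/2)/\mathcal J_k.$$
Averaging over permutations of $o_1,\dots,o_k$ preserves these properties, so take $\psi_0$ symmetric. Put
$$\psi(o,x)=\psi_0(o,x)-\int_{-\infty}^x\mathbb E[\partial_x\psi_0\mid X=t]\,dt.$$
This changes none of $\tau$, $\gamma$ and $\mathbb E\psi s$. Now $\mathbb E[\partial_x\psi\mid X]=0$, and $\partial_x\psi$ vanishes for $|x|\ge M-1$ for some $M$.

Let $\ell_B$ and $\mathcal I_B$ be the score and information when values outside $[-B,B]$ are also recorded as missing. Martingale convergence and Dini's theorem give $\mathcal I_B\uparrow\mathcal I$ uniformly on $[-M,M]$. For large $B$ define
$$h(o,o',x)=\partial_x\psi(o,x)\,\ell_B(o',x)/\mathcal I_B(x).$$
This function and its $x$-derivatives are bounded. For $O'\sim Q_x$,
$$
\mathbb E_xh(o,O',x)=0,\qquad \mathbb E_x[h\,\ell(O',x)]=-\mathbb E_x\partial_xh=\partial_x\psi(o,x).\tag{9}
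$$
Write $\tau=\tau(\psi)$ and, from now on, $\gamma^2=\mathbb E_0h^2=\mathbb E[(\partial_x\psi)^2/\mathcal I_B]$. Fix $B$ so large that
$$
\max(k\tau^2,\gamma^2)<(1+\varepsilon/2)/\mathcal J_k.\tag{10}
$$
In the rest of this proof, $C$ denotes constants that do not depend on $m$, and $\eta=m^{-1/2}$.

Let $\phi(y)=\arctan(y)/d(y)$ and $\phi(*)=0$. The function $\omega(x)=\mathbb E_x\phi(O)=\mathbb E\arctan(x+\epsilon)$ has a positive derivative. Within one sample, average $\phi$ over $m$ donors, clip the average to $[\omega(-M),\omega(M)]$, and apply $\omega^{-1}$. Call the result $\hat x$. If $X^c$ is $X$ clipped to $[-M,M]$, then $\mathbb E_0(\hat x-X^c)^4\le C/m^2$.

Still within one sample, consider
$$\Psi(x)=\psi(O_G,x)+\frac1m\sum_{l\in K}h(O_G,O_l,x).$$
Its second derivative is bounded, and both $\Psi$ and $\Psi'$ take the same values at $X$ and $X^c$. Given $(O_G,X)$ and with no effects, (9) shows that $\Psi'(X)$ is an average of $m$ independent, bounded, centered variables. Taylor's theorem and the Cauchy–Schwarz inequality give $\mathbb E_0\{\Psi(\hat x)-\Psi(X)\}^2\le C/m^2$.

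The variable $\Psi(\hat x)$ depends only on $(O_G,O_K)$. Choose a rational step function $H$ within $1/m$ of it in $L^2$ under $\mathbb E_0$. Then
$$
H(O_G,O_K)=\psi(O_G,X)+\frac1m\sum_{l\in K}h(O_G,O_l,X)+\rho,\qquad \mathbb E_0\rho^2\le C/m^2,\tag{11}
$$
with $\rho$ bounded. Let $T_I$ be the statistic of Algorithm 1 for this $H$. Write $\psi_G$, $h_{Gl}$ and $\rho_{GK}$ for the vectors of these terms over the $n$ samples.

**Part 3: the observed statistic.** Let $u$ be a fixed bounded function of $X$ and of finitely many weak entries in one sample. By (6),
$$
\mathbb E[A_iu]=\sum_j\beta_j\,\mathbb E_0[u\,\ell(O_j,X)]+O(L^2/n),\qquad\mathbb Eu=\mathbb E_0u+o(1).\tag{12}
$$
For $u=\psi$ the sum is $k^{-1}\sum_{j\in G}\beta_j$. For $u=h$ it is zero, by (9) and $\mathbb E\partial_x\psi=0$. Thus weak donor effects do not leak to first order. For $u=\rho$, orthogonality of the scores bounds the sum in absolute value by $Cm^{-1}\sqrt{k+m}\,L/\sqrt n$.

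Apply Chebyshev's inequality to the first term of (11). Apply Bernstein's inequality to the others, with union bounds over at most $p$ weak donors and $p^m$ weak panels. With probability tending to one,
$$
Z(A,\psi_G)\ge\sqrt n\min_{j\in G}\beta_j-\eta L,\qquad \min_lZ(A,h_{Gl})\ge-(\gamma+\eta)L,\qquad\min_KZ(A,\rho_{GK})\ge-C\eta L.
$$
Consequently, for all remaining sets $I$ at once,
$$
T_I(A)\ge\big\{\sqrt{(1+\varepsilon)/\mathcal J_k}-\gamma-C\eta\big\}L.\tag{13}
$$

**Part 4: the reference distribution.** Let $\bar\psi$ be the vector with entries $\mathbb E_0[\psi\mid X=X_i]$. There are only polynomially many tuples of indices. By Hoeffding's inequality and (12), with probability tending to one,
$$
\|\psi_{G'}-\bar\psi\|_n^2=\tau^2+o(1),\qquad\langle h_{G'l},h_{G'l'}\rangle_n=\gamma^21\{l=l'\}+o(1),\qquad\|\rho_{G'K}\|_n^2\le C/m^2.\tag{14}
$$
This holds uniformly over weak targets $G'$ and weak donors outside $G'$.

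Fix data satisfying (14) and any remaining set $I$. Write $|I|=p^{y^2}$ with $0\le y\le1$, and let $a$ be uniform. By Hoeffding's inequality and union bounds, outside an $a$-event of probability at most $p^{-c}$,
$$
Z(a,\bar\psi)\le\eta L,\quad\max_{G'\subseteq I}Z(a,\psi_{G'}-\bar\psi)\le(\sqrt k\,\tau y+\eta)L,\quad\max_{G',K}Z(a,\rho_{G'K})\le C\eta L.\tag{15}
$$
Here $c>0$ does not depend on $I$.

We next show that every target has a sufficiently unfavorable panel inside $I$. Put
$$F_{G'}(a)=\max_{K\subseteq I\setminus G'}\frac1m\sum_{l\in K}Z(a,-h_{G'l}).$$
Choose $m$ disjoint groups in $I\setminus G'$, each of size $N'=\lfloor(|I|-k)/m\rfloor$. Then $F_{G'}$ is at least the average of the $m$ groupwise maxima of $Z(a,-h_{G'l})$.

To compute the mean of such a maximum, we use Lindeberg's replacement argument as in Chatterjee (2005). Replace $\max_lZ_l$ by $\lambda^{-1}\log\sum_le^{\lambda Z_l}$, at a cost of at most $(\log p)/\lambda$. The fourth derivative of this function in $a_i$ is $O(\lambda^3/n^2)$. Signs and standard normals have the same first three moments. Replacing $a$ by a standard normal vector therefore changes the expected maximum by $O\{(\log p)/\lambda+\lambda^3/n\}$. With $\lambda=(n\log p)^{1/4}$ this is $o(L)$.

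The expected maximum of $N'$ independent standard normals is $\sqrt{2\log N'}+O(1)=yL+o(L)$. By (14) and the Sudakov–Fernique inequality,
$$\mathbb E_aF_{G'}\ge\{\gamma y-o(1)\}L,$$
uniformly in $I$ and $G'$. The function $F_{G'}$ is convex, and by (14) it is $C\eta$-Lipschitz. Convex concentration and a union bound over at most $p^k$ targets give
$$
\min_{G'\subseteq I}F_{G'}(a)\ge(\gamma y-C\eta)L\tag{16}
$$
outside an $a$-event of probability $O(1/p)$.

Combining (11), (15) and (16), and decreasing $c$, we obtain
$$
\mathbb P_a\Big(T_I(a)>\{(\sqrt k\,\tau-\gamma)_++C\eta\}L\Big)\le p^{-c}.
$$
Now $\gamma+(\sqrt k\,\tau-\gamma)_+=\max(\sqrt k\,\tau,\gamma)$. By (10), the bound in (13) exceeds this threshold once $m$ is large enough. Every remaining $I$ then has a p-value at most $p^{-c}$. ∎

### A.5. Proof of Theorem 3.2(b)

We construct a random set $I\supseteq S$ whose columns are indistinguishable from a module with no effects.

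Put $\theta=\sqrt{(1-\varepsilon)/\mathcal J_k}$, so that $\sqrt n|\beta|\le\theta L$. By (2), choose $\Delta\in\mathcal V$ with $\theta\,\Phi(\Delta)<1$. By convexity we may take $\Delta$ symmetric in $o_1,\dots,o_k$. Let $r=s-\mathcal D\Delta$, and choose $u,y$ such that
$$
u>\theta\|\sqrt{\mathcal I}\Delta\|,\qquad y>\theta\|r\|/\sqrt k,\qquad u+y<1.\tag{17}
$$
Set $N=\lceil p^{y^2}\rceil$, and define a displaced latent abundance
$$X_i'=X_i+\beta A_i\,\Delta(O_{iS},X_i).$$

**Part 1: selecting donors that agree with $X'$.** Condition on $(S,A,X,O_S)$. The other $p-k$ columns of the module are independent with law $Q_X=\bigotimes_iQ_{X_i}$. Let $\Gamma=dQ_{X'}/dQ_X$ and $\lambda=y/u$. By (6) and (7),
$$
\int\Gamma^{1+\lambda}dQ_X\le\exp\Big\{\tfrac12\lambda(1+\lambda)\beta^2\sum_i\Delta(O_{iS},X_i)^2\mathcal I(X_i)+O(n|\beta|^3)\Big\}.
$$
The bounded summands have an average converging in probability to $\|\sqrt{\mathcal I}\Delta\|^2$. By (17), the right side is $o(p^{\lambda(1+\lambda)u^2})$ on an event of probability tending to one. On that event, with $b_p=p^{u^2+2uy}$, Markov's inequality gives
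$$
Q_{X'}(\Gamma>b_p)\le b_p^{-\lambda}\int\Gamma^{1+\lambda}dQ_X=o(p^{-y^2})=o(1/N).\tag{18}
$$

Accept each column $j\notin S$ of the module independently with probability $\Gamma(O_j)1\{\Gamma(O_j)\le b_p\}/b_p$. The number accepted is binomial with mean $(1-o(1))p/b_p$. This is of larger order than $N$, because $u+y<1$. Choose $N-k$ accepted columns uniformly, and let $I$ be their union with $S$. If too few are accepted, choose arbitrary columns instead; this has probability $o(1)$.

Given their positions, the accepted columns are independent with law $Q_{X'}(\cdot\mid\Gamma\le b_p)$. By (18), replacing the law of the chosen columns by $Q_{X'}$ costs $o(1)$ in total variation. By symmetry their positions are uniform. Up to total variation $o(1)$, we therefore have the following description:

* $I$ is a uniform $N$-set and $S$ is a uniform $k$-subset of $I$;
* given $(I,S,A,X',O_S)$, the columns in $I\setminus S$ are independent with law $Q_{X'}$.

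**Part 2: the likelihood ratio of the signals.** Given $A_i$, put $b=\beta A_i$. The pair $(O_{iS},X_i)$ has density $f_b(o,x)=g(x)\prod_jq(o_j\mid x+b)$. For small $b$, the map $x\mapsto x'=x+b\Delta(o,x)$ is a diffeomorphism. So $(O_{iS},X_i')$ has density $f_b(o,x)/\{1+b\,\partial_x\Delta(o,x)\}$ at $(o,x')$. Let $U_b$ be its ratio to $f(o,x')$.

On a set $E_B\times[-M,M]$ containing the support of $\Delta$, Taylor's theorem applies uniformly. Off that set the map is the identity and (6) applies. Thus
$$
U_b=1+br+O(b^2)\quad\text{in every }L^t(f).\tag{19}
$$

Fix $I$. Let $P_0$ be the law of $(A,X',O_I)$ under Assumption 2.1 with no effects and with $X'$ as the latent abundance. For a $k$-set $G\subseteq I$ put
$$\Lambda_G=\prod_iU_{\beta A_i}(O_{iG},X_i').$$
Under the description in Part 1, the law of $(A,X',O_I)$ given $I$ has density $\bar\Lambda=\binom Nk^{-1}\sum_G\Lambda_G$ with respect to $P_0$.

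**Part 3: the signals are hidden in $I$.** We prove that $\mathbb E_0|\bar\Lambda-1|\to0$ by a truncated second moment, a standard device in sparse detection (see Ingster, 1997).

For $J\subseteq G$ let $\Lambda_J=\mathbb E_0[\Lambda_G\mid A,X',O_J]$. By symmetry this does not depend on $G$. By (19) it is a product of independent factors $1+br_J+O(b^2)$, where $r_J=\mathbb E[r\mid X,O_J]$. Since $r_\emptyset=0$ and each factor has mean one,
$$
\mathbb E_0\Lambda_\emptyset^2=\{1+O(\beta^4)\}^n\to1.\tag{20}
$$
Here we used $(\log p)^2=o(n)$.

Given $X$, the function $r$ is a centered symmetric function of $k$ independent, identically distributed entries. The variance inequality of Hoeffding (1948) gives $\|r_J\|^2\le|J|\,\|r\|^2/k$. For nonempty $J$ let $t_J=N^{|J|}/\log p$. By (7),
$$
\mathbb E_0[\Lambda_J1\{\Lambda_J>t_J\}]\le t_J^{-\lambda}\,\mathbb E_0\Lambda_J^{1+\lambda}\le p^{\lambda|J|\{(1+\lambda)\theta^2\|r\|^2/k-y^2\}+o(1)}.
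$$
By (17), this tends to zero for a small fixed $\lambda>0$.

Let $\tilde\Lambda_G=\Lambda_G1\{\Lambda_J\le t_J\text{ for all nonempty }J\subseteq G\}$, and let $\tilde\Lambda$ be its average over $G$. Then $\tilde\Lambda\le\bar\Lambda$ and $\mathbb E_0\tilde\Lambda\to1$. If $J=G\cap G'$ is nonempty, conditional independence gives
$$\mathbb E_0[\tilde\Lambda_G\tilde\Lambda_{G'}]\le\mathbb E_0[\Lambda_J^21\{\Lambda_J\le t_J\}]\le t_J.$$
If $J$ is empty, the bound is $\mathbb E_0\Lambda_\emptyset^2$. Two independent uniform $k$-subsets of $I$ share $j$ elements with probability $O(N^{-j})$. Together with (20), this gives $\mathbb E_0\tilde\Lambda^2\le1+o(1)$. Hence $\tilde\Lambda\to1$ in $L^2$, and $\bar\Lambda\to1$ in $L^1$.

**Part 4: conclusion.** The law of $(I,A,O_I)$ is thus within total variation $o(1)$ of a law under which $I$ is uniform and, given $I$, the pair $(A,O_I)$ follows the model with no effects.

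If the procedure satisfies (S), then
$$\mathbb P(S\in\mathcal R)\le\mathbb P(\mathcal R_I\ne\emptyset)\le\alpha+o(1).$$

Suppose instead that it satisfies (D). For each value of $I$ define a law $P^I$ for the whole data set as follows. Draw $(A,O_I)$ from the model with no effects. Then draw all other columns, including any additional ones, from a version of their actual conditional law given $(I,A,O_I)$. The set $I$ is null under $P^I$. Applying a common Markov kernel does not increase total variation, so
$$
\mathbb P(S\in\mathcal R)\le\mathbb P(\exists G\in\mathcal R:G\subseteq I)\le\binom pN^{-1}\sum_IP^I(\exists G\in\mathcal R:G\subseteq I)+o(1)\le\alpha+o(1).\qquad∎
$$

### A.6. Proof of Theorem 4.1

(a) For constant $d$ we have $\partial_x\ell=C(\log\varphi)''(\epsilon)$ and $\mathcal I=-\delta\,\mathbb E(\log\varphi)''(\epsilon)$. Hence $\kappa=(1+\kappa_0)/\delta-1$, and Theorem 2.2 applies. For Gaussian noise $\kappa_0=0$.

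(b) Put $\xi=C/\delta-1$. Then $\mathbb E\xi^2=\kappa=(1-\delta)/\delta$, $\ell=C\epsilon/\sigma^2$ and $\mathcal I=\delta/\sigma^2$. We have
$$\psi_w=X+\ell/\mathcal I+(1-w)\xi X,\qquad \partial_x\psi_w=-w\xi.$$
It follows that
$$\mathbb E\psi_w\ell=1,\qquad \tau_w^2=1/\mathcal I+(1-w)^2v\kappa,\qquad\gamma_w^2=w^2\kappa/\mathcal I.$$
If $\kappa\le1$, the minimum in (5) is $1/\mathcal I$, attained at $w=1$, and (a) gives the result.

If $\kappa>1$, then $\tau_w$ decreases and $\gamma_w$ increases on $[0,1]$, and they cross at a unique $w\in(0,1)$. This $w$ attains the minimum in (5). The integration by parts in (8) remains valid for $\psi_w$ and any $\Delta\in\mathcal V$, since $\Delta$ has compact support. By (2), $\sqrt{\mathcal J_1}\ge1/\tau_w$.

For the reverse inequality, let
$$c=\{1/\mathcal I+(1-w)v\kappa\}^{-1},\qquad \Delta=cv(1-w)\xi.$$
Then $\mathcal D\Delta=\Delta(\ell-X/v)$, and both $\Delta$ and $\mathcal D\Delta$ lie in $\mathcal H$. So (8) holds for this $\Delta$ and every $\psi\in\mathcal T$, which gives $\sqrt{\mathcal J_1}\le\Phi(\Delta)$. Using $\xi\ell=\kappa\ell$, we find $\ell-\mathcal D\Delta=c(\psi_w-X)$. Since $\tau_w=\gamma_w$,
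$$
\tau_w\Phi(\Delta)=c\,\tau_w^2+cv(1-w)\gamma_w\sqrt{\kappa\mathcal I}=c\{1/\mathcal I+(1-w)^2v\kappa+w(1-w)v\kappa\}=1.
$$
Therefore $1/\mathcal J_1=\tau_w^2$, which is (5). ∎
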